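\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gst}{\geq_{\mathrm{st}}}
\newcommand{\glr}{\geq_{\mathrm{lr}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Likelihood ratio comparisons of Tracy-Widom $\beta$ distributions and their maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_k$ be independent Tracy-Widom random variables with parameters $\beta_1,\dots,\beta_k$, and let $\alpha_1,\dots,\alpha_k>0$. We show that $TW_\beta$ stochastically dominates $\max_i\alpha_iX_i$ if and only if $\sum_i\beta_i\alpha_i^{-3}\leq\beta\leq\min_i\beta_i\alpha_i^{-3/2}$, and that in this case the ratio of the two densities is monotone. For $k=1$ this strengthens Pedreira's comparison theorem to the likelihood ratio order, on its whole range of parameters.
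\end{abstract}

\section{Introduction}

Last passage percolation is a source of inequalities between the classical Tracy-Widom laws. Put independent geometric weights on the sites of an $N\times N$ square. After centering and scaling, the weight of the heaviest up/right path between opposite corners converges to $TW_2$ (Johansson \cite{joh}). If the path has to stay strictly on one side of the diagonal, the limit under the same scaling is $2^{2/3}TW_4$ (Baik and Rains \cite{br}). Here $TW_\beta$ is the Tracy-Widom variable in the normalization of Ram\'irez, Rider and Vir\'ag \cite{rrv}, who defined it for every $\beta>0$. We write $F_\beta$ for its distribution function and $f_\beta$ for its density. In this section we describe the known comparisons and state ours. Section \ref{background} collects the facts that we quote, and Section \ref{proofs} contains the proofs.

Restricting the path lowers its weight, so $TW_2\gst 2^{2/3}TW_4$, where $\gst$ is the usual stochastic order. Starting from couplings of this kind, Pedreira \cite{ped} used the stochastic Airy operator to prove that, for $\beta'>\beta>0$ and $\alpha>0$,
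\begin{equation}\label{pedreira}
TW_\beta\gst\alpha TW_{\beta'}\quad\Longleftrightarrow\quad(\beta'/\beta)^{1/3}\leq\alpha\leq(\beta'/\beta)^{2/3}.
\end{equation}
Baslingker \cite{bas1} found a version for finite Hermite and Laguerre ensembles at the exponent $2/3$, and asked for one at the exponent $1/3$. In \cite{bas2} he extended the former to sums of top eigenvalues, and obtained the latter for the pairs $(\beta,\beta')=(2/j,2j)$ with $j$ an integer. These results compare two random variables in the usual stochastic order.

The percolation picture contains more information. The two sides of the diagonal carry independent weights, and the best path in the square beats the best path on each side. Thus $TW_2$ dominates the \emph{maximum of two independent copies} of $2^{2/3}TW_4$. The two variables in this comparison agree to leading exponential order in both tails, which never happens in \eqref{pedreira}. We determine all comparisons of this type.

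We also prove them in a stronger order. For variables $X,Y$ with positive continuous densities $f_X,f_Y$ on $\RR$, write $X\glr Y$ if $f_X/f_Y$ is nondecreasing. This is the likelihood ratio order. It implies that $X\gst Y$, and that the domination persists after both variables are conditioned to lie in any given interval \cite[Section 1.C]{ss}. Our main result is as follows.

\begin{theorem}\label{main}
Let $k\geq1$, and let $\beta$, $\beta_1,\dots,\beta_k$ and $\alpha_1,\dots,\alpha_k$ be positive. Let $X_1,\dots,X_k$ be independent, with $X_i$ distributed as $TW_{\beta_i}$. The following are equivalent:
\begin{itemize}
\item[(a)] $TW_\beta\glr\max_i\alpha_iX_i$;
\item[(b)] $TW_\beta\gst\max_i\alpha_iX_i$;
\item[(c)] $\displaystyle\sum_{i=1}^k\frac{\beta_i}{\alpha_i^{3}}\ \leq\ \beta\ \leq\ \min_{1\leq i\leq k}\frac{\beta_i}{\alpha_i^{3/2}}$.
\end{itemize}
In particular, $TW_\beta\glr\alpha TW_{\beta'}$ if and only if $(\beta'/\beta)^{1/3}\leq\alpha\leq(\beta'/\beta)^{2/3}$.
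\end{theorem}

Statement \eqref{pedreira} is the equivalence of (b) and (c) for $k=1$. With $\beta_i=k\beta$ and $\alpha_i=k^{2/3}$, both inequalities in (c) are equalities, and we get
\[
F_\beta(k^{2/3}x)\leq F_{k\beta}(x)^k\qquad\text{for all }\beta>0,\ k\geq1,\ x\in\RR.
\]
The case $\beta=k=2$ is the percolation inequality above. The case $\beta=1$, $k=2$ reads $F_1(2^{2/3}x)\leq F_2(x)^2$. Theorem \ref{main} is deduced from a comparison with real exponents.

\begin{theorem}\label{powers}
Let $\beta'\geq\beta>0$ and $1\leq\alpha\leq(\beta'/\beta)^{2/3}$. Put $p=\beta'/(\beta\alpha^3)$ and $q=\beta'/(\beta\alpha^{3/2})$. Then
\[
\frac{F_\beta(x)^p}{F_{\beta'}(x/\alpha)}\qquad\text{and}\qquad\frac{f_\beta(x)^q\,F_\beta(x)^{p-q}}{f_{\beta'}(x/\alpha)}
\]
are nondecreasing on $\RR$. In particular $F_\beta(x)^p\leq F_{\beta'}(x/\alpha)$ for all $x$, and this inequality fails for every smaller exponent.
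\end{theorem}

For $(\beta,\beta',\alpha)=(1,2,1)$ and $(2,4,2^{2/3})$, the monotonicity of the first ratio can be read from the formulas of Tracy and Widom \cite{tw}.

Our proof works with finite ensembles, and gives the following along the way. Let $L_{n,\beta}$ be the largest point of the Hermite $\beta$-ensemble with $n$ points, normalized as in \eqref{ensemble} below.

\begin{theorem}\label{finite}
Let $n\geq m\geq2$ and $\beta'\geq\beta>0$.
\begin{itemize}
\item[(a)] If $(n-1)\beta\geq(m-1)\beta'$, then $L_{n,\beta}\glr L_{m,\beta'}$.
\item[(b)] If $n\beta\leq m\beta'$, then for all $x$,
\[
\PP\bigl(L_{n,\beta}\leq x\sqrt{n\beta}\bigr)^{1/(n^2\beta)}\leq\PP\bigl(L_{m,\beta'}\leq x\sqrt{m\beta'}\bigr)^{1/(m^2\beta')}.
\]
\end{itemize}
\end{theorem}

Part (a) strengthens the Hermite case of \cite[Theorem 1]{bas1}, which gives $\gst$ when $n\beta=m\beta'$. Part (b) with $n^2\beta=m^2\beta'$ is a finite version of \eqref{pedreira} at the exponent $1/3$, available whenever $\sqrt{\beta'/\beta}$ is rational. All our results concern the largest eigenvalue only, whereas the coupling in \cite{ped} also orders the lower ones.

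\section{$\beta$-ensembles and Tracy-Widom $\beta$ random variables}\label{background}

The Hermite $\beta$-ensemble is the random vector $(\lambda_1,\dots,\lambda_n)$ with density proportional to
\begin{equation}\label{ensemble}
\prod_{i=1}^ne^{-\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
Let $G_{n,\beta}$ and $g_{n,\beta}$ be the distribution function and the density of $L_{n,\beta}=\max_i\lambda_i$. In this normalization, Theorems 1.1 and 1.3 of \cite{rrv} state that
\begin{equation}\label{edge}
n^{1/6}\bigl(\sqrt{2/\beta}\,L_{n,\beta}-2\sqrt n\bigr)\longrightarrow TW_\beta\quad\text{in distribution as }n\to\infty,
\end{equation}
and that
\begin{equation}\label{tails}
\log\bigl(1-F_\beta(a)\bigr)\sim-\tfrac23\beta a^{3/2},\qquad\log F_\beta(-a)\sim-\tfrac1{24}\beta a^3\qquad\text{as }a\to\infty.
\end{equation}

\paragraph{The tridiagonal model.} Let $a_1,a_2,\dots$ be standard normal, and let $b_j>0$ be such that $b_j^2$ has the Gamma distribution with shape $j\beta/2$ and scale $1$, all independent. Let $T_n$ be the symmetric tridiagonal matrix with diagonal $a_1,\dots,a_n$ and off-diagonal $b_1,\dots,b_{n-1}$. Dumitriu and Edelman \cite{de} showed that its eigenvalues have the law \eqref{ensemble}. They also showed that the squared last coordinates of its unit eigenvectors form a Dirichlet$(\beta/2,\dots,\beta/2)$ vector independent of the eigenvalues. Hence
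\begin{equation}\label{corner}
\EE[a_n\mid\lambda_1,\dots,\lambda_n]=\frac1n\sum_i\lambda_i .
\end{equation}

\paragraph{Log-concavity.} Marginals and convolutions of log-concave functions are log-concave \cite{pre}. Baslingker, Krishnapur and Madiman \cite{bkm} observed that \eqref{ensemble} is log-concave on the set of ordered vectors, so that $g_{n,\beta}$ is log-concave, and they deduced that $TW_\beta$ has a log-concave density. By \eqref{tails} its support is $\RR$, so $f_\beta$ is positive and continuous. Also $F_\beta$ is log-concave, that is, $f_\beta/F_\beta$ is nonincreasing. If log-concave densities converge weakly to a continuous density, they converge pointwise \cite[Proposition 2]{cs}. Thus the densities converge pointwise in \eqref{edge}, and also under any asymptotically equivalent affine scaling.

For nonnegative functions on $\RR$, write $u\succeq v$ if $u(z')v(z)\geq u(z)v(z')$ whenever $z'\geq z$. For positive functions this says that $u/v$ is nondecreasing. If $\chi\geq0$ is log-concave, the kernel $\chi(z-z')$ is totally positive of order two. The basic composition formula \cite{kar} therefore gives
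\begin{equation}\label{tp}
u\succeq v\quad\Longrightarrow\quad u*\chi\succeq v*\chi,
\end{equation}
provided the convolutions are finite.

\paragraph{A charged wall.} For $s>-1$ define
\[
D_{n,\beta,s}(x)=\EE\prod_{i=1}^n(x-\lambda_i)_+^s,\qquad A_{n,\beta,s}(x)=\frac{d}{dx}\log D_{n,\beta,s}(x),
\]
where $z_+^s$ is $z^s$ for $z>0$ and $0$ otherwise. We think of a wall at $x$ carrying a charge $s$. For $s\geq0$ we have $A_{n,\beta,s}\geq0$. This family contains both the distribution function and the density of the largest point:
\begin{equation}\label{twocharges}
G_{n,\beta}(x)=D_{n,\beta,0}(x),\qquad g_{n+1,\beta}(x)=c_{n,\beta}\,e^{-x^2/2}D_{n,\beta,\beta}(x).
\end{equation}
The substitution $y_i=x-\lambda_i$ shows that $D_{n,\beta,s}(x)$ is a constant multiple of $e^{-nx^2/2}Z(x)$, where
\[
Z(x)=\int_{(0,\infty)^n}W\,dy,\qquad W=\prod_iy_i^se^{xy_i-y_i^2/2}\prod_{i<j}|y_i-y_j|^\beta .
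\]
Writing $\langle\cdot\rangle$ for the average with respect to $W/Z$, we get
\begin{equation}\label{mean}
A_{n,\beta,s}(x)=\Bigl\langle\sum_iy_i\Bigr\rangle-nx=-\Bigl\langle\sum_i\lambda_i\Bigr\rangle .
\end{equation}

\section{Proof of Theorem \ref{main}}\label{proofs}

We prove three inequalities for $A_{n,\beta,s}$. The first changes the number of points at a fixed charge (Proposition \ref{size}). The second changes the temperature (Proposition \ref{temp}). The third changes the charge (Proposition \ref{charge}); it is needed because the charge that gives the density in \eqref{twocharges} depends on $\beta$. We then combine them and pass to the limit. The necessity of (c) is checked at the end.

\subsection{Changing the number of points}

\begin{proposition}\label{size}
Let $n,m\geq1$, $0<\beta\leq\gamma$, $n\beta\geq m\gamma$ and $s\geq0$. Then $\frac1nA_{n,\beta,s}\geq\frac1mA_{m,\gamma,s}$ on $\RR$.
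\end{proposition}

As in \cite{bas1}, we align the two tridiagonal matrices at the corner where the entries are largest. In place of a coupling of the entries, we propagate the order $\succeq$ along the discrete Riccati recursion.

\begin{proof}
Fix $x$, and let $\varphi$ be the standard normal density. Let $M_j(z)$ be the matrix $xI-T_j$ with its $(j,j)$ entry replaced by $z$, and put
\[
\Xi_j(z)=\EE\bigl[(\det M_j(z))^s;\ M_j(z)\text{ is positive definite}\bigr].
\]
Then $\Xi_1(z)=z_+^s$, and each $\Xi_j$ vanishes for $z\leq0$. For $z>0$, taking the Schur complement of the last entry gives
\[
\Xi_{j+1}(z)=z^s\,\EE\,\Xi_j(x-a_j-b_j^2/z).
\]
Let $\pi_\nu(\zeta)=\exp(\nu\zeta-e^\zeta)/\Gamma(\nu)$, so that $\log b_j^2$ has density $\pi_{j\beta/2}$. The recursion becomes
\begin{equation}\label{rec}
\Xi_{j+1}(z)=z^s\,(V_j*\pi_{j\beta/2})(\log z),\qquad V_j(\zeta)=(\Xi_j*\varphi)(x-e^{-\zeta}).
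\end{equation}

We claim that $z^{-s}\Xi_j(z)$ is positive, bounded, nondecreasing and log-concave on $(0,\infty)$. This is clear for $j=1$. If it holds for $j$, then $\Xi_j*\varphi$ is positive, finite, nondecreasing and log-concave on $\RR$. A nondecreasing log-concave function of an increasing concave function is again nondecreasing and log-concave. So $V_j$ has all four properties, and so does its convolution with the log-concave density $\pi_{j\beta/2}$. Composing with $\log z$ proves the claim for $j+1$.

Use tildes for the same functions with $\gamma$ in place of $\beta$, and let $d=n-m\geq0$. We show by induction that $\Xi_{d+j}\succeq\widetilde\Xi_j$ for $1\leq j\leq m$. For $j=1$ this follows from the claim. If it holds for some $j<m$, then $V_{d+j}\succeq\widetilde V_j$ by \eqref{tp}. Moreover
\[
(d+j)\beta=n\beta-(m-j)\beta\geq m\gamma-(m-j)\gamma=j\gamma,
\]
so $\pi_{(d+j)\beta/2}\succeq\pi_{j\gamma/2}$. Since $\pi_{(d+j)\beta/2}$ and $\widetilde V_j$ are log-concave, two more applications of \eqref{tp} give
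\[
V_{d+j}*\pi_{(d+j)\beta/2}\ \succeq\ \widetilde V_j*\pi_{(d+j)\beta/2}\ \succeq\ \widetilde V_j*\pi_{j\gamma/2}.
\]
By \eqref{rec} this completes the induction. Hence $\Xi_n\succeq\widetilde\Xi_m$.

Finally, \eqref{mean} and \eqref{corner}, with $z=x-a_n$, give
\[
x+\frac1nA_{n,\beta,s}(x)=\frac{\int z\,\Xi_n(z)\varphi(x-z)\,dz}{\int\Xi_n(z)\varphi(x-z)\,dz}.
\]
The same formula holds for $(m,\gamma)$ with $\widetilde\Xi_m$. The two probability densities that appear are in likelihood ratio order, so their means are ordered.
\end{proof}

\subsection{The zeros of the average characteristic polynomial}

In this subsection and the next, $n$ is fixed. Subscripts $x,t$ denote partial derivatives. Let
\[
Q(x,t)=\int_{(0,\infty)^n}\Pi\,W\,dy,\qquad\Pi=\prod_i(t+y_i).
\]
For $t>0$, the function $\frac{y_i}{t+y_i}\Pi W$ is absolutely continuous in $y_i$ and vanishes at $0$ and $\infty$. A direct computation gives
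\[
\frac{1}{\Pi W}\sum_i\frac{\partial}{\partial y_i}\Bigl(\frac{y_i\,\Pi W}{t+y_i}\Bigr)
=\sum_i\frac{s+1+(t+x)y_i}{t+y_i}-\sum_iy_i+\sum_{i<j}\frac{\beta t}{(t+y_i)(t+y_j)} .
\]
Multiplying by $\Pi W$ and integrating, we obtain an identity of polynomials in $t$:
\begin{equation}\label{pde}
Q_x=(t+x)(nQ-tQ_t)+(s+1)Q_t+\frac\beta2\,tQ_{tt}.
\end{equation}
Written for the coefficients of $Q$, this is a Gaussian analogue of the differential systems for Selberg-type integrals of Davis \cite{dav} and Forrester and Rains \cite{fr}. The same integration by parts gives the hard-wall loop equation used in \cite{duan}. We convert \eqref{pde} into a system for the zeros of $Q$, which is a classical device \cite{cal}.

\begin{lemma}\label{zeros}
For $\beta>0$ and $s>-1$ we have $Q(x,t)=Z(x)\prod_i(t+r_i)$, where $r_1>\dots>r_n>0$ are smooth functions of $(x,\beta,s)$. With a prime denoting $\partial_x$,
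\begin{equation}\label{ode}
r_i'=r_i(x-r_i)+s+1+\beta\sum_{j\neq i}\frac{r_i}{r_i-r_j},
\end{equation}
and
\begin{equation}\label{sum}
\sum_ir_i=Z'/Z=A_{n,\beta,s}(x)+nx.
\end{equation}
For $x$ sufficiently negative, locally uniformly in $(\beta,s)$,
\begin{equation}\label{minusinf}
r_i=|x|^{-1}\rho_i(x^{-2},\beta,s),
\end{equation}
where $\rho_i(\varepsilon,\beta,s)$ is positive and smooth up to and including $\varepsilon=0$.
\end{lemma}

\begin{proof}
For $x<0$ put $\eta_i=|x|y_i$ and $\varepsilon=x^{-2}$. Then $|x|^nQ(x,\tau/|x|)/Z(x)$ is the average of $\prod_i(\tau+\eta_i)$ for the weight
\[
\prod_i\eta_i^se^{-\eta_i-\varepsilon\eta_i^2/2}\prod_{i<j}|\eta_i-\eta_j|^\beta.
\]
This is a monic polynomial in $\tau$ whose coefficients are smooth in $(\varepsilon,\beta,s)$ for $\varepsilon\geq0$. Call it $P$ at $\varepsilon=0$. The integration by parts above gives $\frac\beta2\tau P_{\tau\tau}+(s+1+\tau)P_\tau=nP$. So $P$ is a multiple of the Laguerre polynomial of degree $n$ and parameter $2(s+1)/\beta-1>-1$, evaluated at $-2\tau/\beta$. Its zeros are negative and simple. The implicit function theorem shows that the zeros of $Q$ are real and simple for very negative $x$, and gives \eqref{minusinf}.

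Let $(-\infty,x_0)$ be the largest half-line on which the zeros $-r_i$ are real and simple. There $r_i>0$, because $Q$ has positive coefficients. Evaluating \eqref{pde} at $t=-r_i$, where $r_i'=Q_x/Q_t$, gives \eqref{ode}. The coefficient of $t^{n-1}$ in $Q$, together with \eqref{mean}, gives \eqref{sum}. Put $E_i=\sum_{j\neq i}(r_i-r_j)^{-1}$. By \eqref{ode},
\[
\frac{d}{dx}\sum_{i<j}\log(r_i-r_j)=\sum_iE_ir_i'=\sum_{i<j}(x-r_i-r_j)+\beta\sum_ir_iE_i^2 .
\]
Suppose that $x_0<\infty$. By \eqref{sum} the $r_i$ stay bounded as $x\uparrow x_0$, so this derivative is bounded below and the gaps stay bounded away from zero. The zeros are then real and simple at $x_0$, and hence near $x_0$, a contradiction. Simple zeros depend smoothly on the parameters.
\end{proof}

Let $K=K(x)$ be the Jacobian matrix of the right side of \eqref{ode} with respect to $r=(r_1,\dots,r_n)$. Its off-diagonal entries $K_{ij}=\beta r_i/(r_i-r_j)^2$ are positive. The right sides of \eqref{ode} add up to $\sum_ir_i(x-r_i)$ plus a constant, so the $j$th column of $K$ has sum $x-2r_j\leq x$.

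\begin{lemma}\label{positive}
Let $s\geq0$.
\begin{itemize}
\item[(i)] Suppose that $u:\RR\to\RR^n$ is $C^1$, is bounded as $x\to-\infty$, and satisfies $u'\geq Ku$ coordinatewise. Then $u\geq0$.
\item[(ii)] For every $i$ we have $\partial_sr_i\geq0$ and $r_i'\leq1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $N(x)=\sum_i\max(-u_i,0)$ and $\mathcal I=\{i:u_i(x)<0\}$. For almost every $x$,
\[
N'\leq-\sum_{i\in\mathcal I}\sum_jK_{ij}u_j\leq\sum_{j\in\mathcal I}\Bigl(\sum_{i\in\mathcal I}K_{ij}\Bigr)|u_j|\leq xN .
\]
So $e^{-x^2/2}N$ is nonnegative and nonincreasing, and it tends to $0$ at $-\infty$. Hence $N=0$.

(ii) The vector $u=\partial_sr$ satisfies $u'=Ku+\mathbf 1$ and is bounded at $-\infty$ by \eqref{minusinf}, so (i) applies. Next let $v=\mathbf 1-r'$. We have $r''=Kr'+r$, and by \eqref{ode},
\[
(K\mathbf 1)_i+r_i=x-r_i+\beta E_i=-\frac{v_i+s}{r_i}.
\]
Therefore $v_i'=(Kv)_i+(v_i+s)/r_i$. This linear system has nonnegative off-diagonal coefficients and a nonnegative source, so it preserves nonnegativity as $x$ increases. By \eqref{minusinf}, $v>0$ for all very negative $x$.
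\end{proof}

\begin{proposition}\label{temp}
For fixed $n\geq1$, $\sigma\geq0$ and $\xi\in\RR$, the quantity
\[
\beta^{-1/2}A_{n,\beta,\sigma\beta}(\sqrt\beta\,\xi)=\frac1\beta\frac{d}{d\xi}\log D_{n,\beta,\sigma\beta}(\sqrt\beta\,\xi)
\]
is nonincreasing in $\beta>0$.
\end{proposition}

\begin{proof}
Let $\mathcal L=\partial_x-K$. The last term of \eqref{ode} is homogeneous of degree zero in $r$, so $(Kr)_i=xr_i-2r_i^2$. Using this, and differentiating \eqref{ode} in $x$, $\beta$ and $s$, we find
\[
(\mathcal Lr)_i=r_i'-xr_i+2r_i^2,\quad(\mathcal L(xr'))_i=r_i'+xr_i,\quad(\mathcal L\partial_\beta r)_i=r_iE_i,\quad(\mathcal L\partial_sr)_i=1 .
\]
Let $u=r-xr'-2\beta\,\partial_\beta r-2s\,\partial_sr$, with $s\geq0$. Then, by \eqref{ode} and Lemma \ref{positive}(ii),
\[
(\mathcal Lu)_i=-2\bigl(xr_i-r_i^2+\beta r_iE_i+s\bigr)=2(1-r_i')\geq0.
\]
By \eqref{minusinf}, $u$ is bounded at $-\infty$, so $u\geq0$ by Lemma \ref{positive}(i). Summing the coordinates and using \eqref{sum}, we get for $A=A_{n,\beta,s}(x)$
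\[
A-x\,\partial_xA-2\beta\,\partial_\beta A-2s\,\partial_sA\geq0 .
\]
At $x=\sqrt\beta\,\xi$ and $s=\sigma\beta$, the left side is $-2\beta^{3/2}$ times the $\beta$-derivative of the quantity in the statement.
\end{proof}

\subsection{Changing the charge}

\begin{proposition}\label{charge}
Let $s,\tilde s\geq0$, and suppose that $s\geq\beta/2-1$. Then for all $x$,
\[
A_{n,\beta,\tilde s}(x)\leq A_{n,\beta,s}(x)+(\tilde s-s)\,\partial_sA_{n,\beta,s}(x).
\]
\end{proposition}

\begin{proof}
For $t>0$ put
\[
\Phi=\beta\log Q,\qquad w=\Phi_t=\beta\sum_i\frac1{t+r_i},\qquad\psi=-\partial_sw=\beta\sum_i\frac{\partial_sr_i}{(t+r_i)^2}.
\]
By Lemma \ref{positive}(ii), $\psi\geq0$ and $\psi_t\leq0$. Equation \eqref{pde} becomes
\begin{equation}\label{hj}
\Phi_x=\mathcal H_s[w]:=(t+x)(n\beta-tw)+(s+1)w+\tfrac12tw^2+\tfrac\beta2tw_t .
\end{equation}
Let $\widetilde\Phi,\tilde w,\tilde r$ correspond to the charge $\tilde s$. Put $\delta=\tilde s-s$ and $\bar w=w-\delta\psi$. We consider two functions $U$, each of which satisfies an equation of the form
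\begin{equation}\label{form}
U_x=Bh+\tfrac\beta2th_t+S,\qquad h=U_t .
\end{equation}

\emph{Case 1.} Let $U=-\partial_s\Phi-\log t$, so that $h=\psi-1/t$. Differentiating \eqref{hj} in $s$ gives \eqref{form} with
\[
B=s+1+tw-t(t+x),\qquad S=\frac{s+1-\beta/2}{t}-t-x .
\]

\emph{Case 2.} Let $U=\Phi+\delta\,\partial_s\Phi-\widetilde\Phi$, so that $h=\bar w-\tilde w$. Expanding \eqref{hj} gives
\[
\mathcal H_{\tilde s}[\bar w]=\Phi_x+\delta\,\partial_s\Phi_x-\delta^2\bigl(\psi-\tfrac12t\psi^2\bigr).
\]
Subtracting $\mathcal H_{\tilde s}[\tilde w]=\widetilde\Phi_x$, we get \eqref{form} with
\[
B=\tilde s+1+\tfrac12t(\bar w+\tilde w)-t(t+x),\qquad S=\delta^2\bigl(\psi-\tfrac12t\psi^2\bigr).
\]

\emph{Claim.} In either case, if $S_t\leq0$ everywhere and $S\geq0$ for $0<t\leq-x$, then $h\leq0$ everywhere.

\smallskip
We use the standard $L^1$ argument for equations in divergence form. Let $I(x)=\int_0^\infty h_+\,dt$, where $h_+=\max(h,0)$. In both cases $h_+$ and $|h_x|$ are at most $C(1+t)^{-2}$, locally uniformly in $x$. So $I$ is finite and locally absolutely continuous, with $I'=\int_{\{h>0\}}h_x\,dt$ almost everywhere. Put $J=Bh+\frac\beta2th_t$. By \eqref{form}, $h_x=J_t+S_t\leq J_t$.

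For fixed $x$ the function $h$ is rational in $t$, so $\{t>0:h>0\}$ has finitely many components $(a,b)$. If $a>0$, then $h(a)=0$ and $h_t(a)\geq0$, so $J(a)\geq0$. Likewise $J(b)\leq0$ if $b<\infty$. In Case 1, $h$ is negative near $0$ and near $\infty$, so there are no other endpoints. In Case 2, $h$ is regular at $0$ and is $O(t^{-2})$ at infinity. If $a=0$, then $J(0)=(\tilde s+1)h(0)\geq0$. If $b=\infty$, then $J(\infty)=-\lim_{t\to\infty}t^2h\leq0$. Thus $\int_a^bh_x\,dt\leq J(b)-J(a)\leq0$ for every component, and $I$ is nonincreasing.

It remains to show that $I(x)\to0$ as $x\to-\infty$. By \eqref{minusinf}, the functions $\tau\mapsto|x|^{-1}h(x,\tau/|x|)$ converge on $(0,\infty)$, together with their $\tau$-derivatives, to a rational function $\hat h$. Their positive parts are at most $C(1+\tau)^{-2}$, uniformly for very negative $x$. Hence $I(x)\to\int_0^\infty\hat h_+\,d\tau$. Also $B(x,\tau/|x|)$ converges to a function $\hat B(\tau)$ that is continuous on $[0,\infty)$, with $\hat B(0)\geq1$. By \eqref{sum},
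\[
\Phi_x=\beta\sum_i\Bigl(r_i+\frac{r_i'}{t+r_i}\Bigr).
\]
By \eqref{minusinf}, this expression and its $s$-derivative are $O(1/|x|)$, uniformly in $t>0$. So $U_x=O(1/|x|)$. Now put $t=\tau/|x|$ in \eqref{form}, divide by $|x|$, and let $x\to-\infty$. Since $S\geq0$ at these points for large $|x|$, we obtain
\[
\hat B\hat h+\tfrac\beta2\tau\hat h_\tau\leq0 .
\]
This says that $\omega\hat h$ is nonincreasing, where $\omega(\tau)=\exp\int_1^\tau\frac{2\hat B(z)}{\beta z}\,dz$. As $\tau\downarrow0$, we have $\omega\to0$ and $\hat h$ is bounded above. Therefore $\hat h\leq0$, so $I=0$. This proves the claim.

\smallskip
In Case 1 the hypotheses of the claim hold because $s+1-\beta/2\geq0$. We conclude that $t\psi\leq1$. In Case 2 it follows that $S\geq0$ and
\[
S_t=\delta^2\bigl(\psi_t(1-t\psi)-\tfrac12\psi^2\bigr)\leq0 .
\]
So the claim applies again, and $\bar w\leq\tilde w$. Finally,
\[
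0\geq\lim_{t\to\infty}t^2(\bar w-\tilde w)=\beta\sum_i\bigl(\tilde r_i-r_i-\delta\,\partial_sr_i\bigr),
\]
which is the assertion by \eqref{sum}.
\end{proof}

\subsection{From finite ensembles to the edge}

Let $\beta\leq\gamma$ and $n\beta\geq m\gamma$, and put $\theta=\beta/\gamma$. Then $m/n\leq\theta\leq1$. Since $A_{n,\beta,s}\geq0$, Proposition \ref{size} gives
\begin{equation}\label{step1}
\theta A_{n,\beta,s}\geq A_{m,\gamma,s}\qquad(s\geq0).
\end{equation}
Apply Proposition \ref{charge} with $s=\beta$, once with $\tilde s=\gamma$ and once with $\tilde s=0$. Add the two inequalities with weights $\theta$ and $1-\theta$. The derivative terms cancel, and with \eqref{step1} we get
\begin{equation}\label{step2}
A_{n,\beta,\beta}\geq\theta A_{n,\beta,\gamma}+(1-\theta)A_{n,\beta,0}\geq A_{m,\gamma,\gamma}+(1-\theta)A_{n,\beta,0}.
\end{equation}
By \eqref{twocharges}, inequality \eqref{step1} at $s=0$ and inequality \eqref{step2} say that
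\begin{equation}\label{ratio1}
\frac{G_{n,\beta}(y)^\theta}{G_{m,\gamma}(y)}\quad\text{and}\quad\frac{g_{n+1,\beta}(y)\,G_{n,\beta}(y)^{\theta-1}}{g_{m+1,\gamma}(y)}\quad\text{are nondecreasing in }y.
\end{equation}
Next let $\beta'\geq\gamma$ and $q=\beta'/\gamma$. Proposition \ref{temp}, with $\sigma=0$ and $\sigma=1$, shows that for every $m\geq1$
\begin{equation}\label{ratio2}
\frac{G_{m,\gamma}(\sqrt\gamma\,\xi)^q}{G_{m,\beta'}(\sqrt{\beta'}\,\xi)}\quad\text{and}\quad\frac{g_{m+1,\gamma}(\sqrt\gamma\,\xi)^q}{g_{m+1,\beta'}(\sqrt{\beta'}\,\xi)}\quad\text{are nondecreasing in }\xi.
\end{equation}
In the second ratio the Gaussian factors from \eqref{twocharges} cancel.

\begin{proof}[Proof of Theorem \ref{finite}]
For (a), use the second ratio in \eqref{ratio1} with $(n-1,m-1,\beta')$ in place of $(n,m,\gamma)$, and multiply it by the nondecreasing function $G_{n-1,\beta}^{1-\theta}$.

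For (b), take $\gamma=n\beta/m$, which lies in $[\beta,\beta']$. Raise the first ratio in \eqref{ratio1} to the power $q$ and multiply it by the first ratio in \eqref{ratio2}, at $y=x\sqrt{n\beta}$ and $\xi=x\sqrt m$. This shows that $G_{n,\beta}(x\sqrt{n\beta})^{q\theta}/G_{m,\beta'}(x\sqrt{m\beta'})$ is nondecreasing. It tends to $1$ as $x\to\infty$, so it is at most $1$. Since $q\theta=m^2\beta'/(n^2\beta)$, this is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{powers}]
Take $\gamma=\beta\alpha^{3/2}$, which lies in $[\beta,\beta']$. Then $q=\beta'/\gamma$ is the exponent in the statement, and $q\theta=p$.

In \eqref{ratio1} let $m=\lfloor n\theta\rfloor$, so that $m\gamma=n\beta+O(1)$, and substitute
\[
y=\sqrt{2n\beta}+\sqrt{\beta/2}\;n^{-1/6}x .
\]
A bounded change in $n\beta$ moves the centering by $O(n^{-1/2})$, which is negligible on the scale $n^{-1/6}$. So by \eqref{edge}, in the coordinate $x$, both $L_{n,\beta}$ and $L_{n+1,\beta}$ converge to $TW_\beta$, while $L_{m,\gamma}$ and $L_{m+1,\gamma}$ converge to $(\gamma/\beta)^{2/3}TW_\gamma=\alpha TW_\gamma$. As recalled in Section \ref{background}, the distribution functions and the densities converge pointwise to positive limits. Monotonicity is preserved by positive constant factors and by pointwise limits. Hence
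\begin{equation}\label{limit1}
\frac{F_\beta(x)^\theta}{F_\gamma(x/\alpha)}\quad\text{and}\quad\frac{f_\beta(x)F_\beta(x)^{\theta-1}}{f_\gamma(x/\alpha)}\quad\text{are nondecreasing.}
\end{equation}
In \eqref{ratio2} substitute $\xi=\sqrt{2m}+2^{-1/2}m^{-1/6}x/\alpha$ and let $m\to\infty$. In the same way,
\begin{equation}\label{limit2}
\frac{F_\gamma(x/\alpha)^q}{F_{\beta'}(x/\alpha)}\quad\text{and}\quad\frac{f_\gamma(x/\alpha)^q}{f_{\beta'}(x/\alpha)}\quad\text{are nondecreasing.}
\end{equation}
Raise each ratio in \eqref{limit1} to the power $q$ and multiply it by the corresponding ratio in \eqref{limit2}. This gives the two ratios of the theorem. The first tends to $1$ as $x\to\infty$, so $F_\beta(x)^p\leq F_{\beta'}(x/\alpha)$. If this inequality holds for all $x$ with another exponent $p'$, then letting $x\to-\infty$ and using \eqref{tails} gives $p'\beta\geq\beta'/\alpha^3$, that is, $p'\geq p$.
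\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Y=\max_i\alpha_iX_i$, and put $p_i=\beta_i/(\beta\alpha_i^3)$ and $q_i=\beta_i/(\beta\alpha_i^{3/2})$. Condition (c) says that $\sum_ip_i\leq1$ and that $q_i\geq1$ for all $i$.

Assume (c). Then $\alpha_i^{3/2}=q_i/p_i\geq1$ and $\alpha_i^{3/2}\leq\beta_i/\beta$, so Theorem \ref{powers} applies to each triple $(\beta,\beta_i,\alpha_i)$. The density of $Y$ is
\[
f_Y(x)=\sum_i\frac1{\alpha_i}f_{\beta_i}(x/\alpha_i)\prod_{j\neq i}F_{\beta_j}(x/\alpha_j).
\]
Writing $f=f_\beta(x)$ and $F=F_\beta(x)$, we have
\[
\frac{f_Y(x)}{f}=\Bigl(\frac1F\Bigr)^{1-\sum_jp_j}\sum_i\frac1{\alpha_i}\Bigl(\frac fF\Bigr)^{q_i-1}\frac{f_{\beta_i}(x/\alpha_i)}{f^{q_i}F^{p_i-q_i}}\prod_{j\neq i}\frac{F_{\beta_j}(x/\alpha_j)}{F^{p_j}} .
\]
The functions $1/F$ and $f/F$ are nonincreasing, and their exponents are nonnegative. The remaining ratios are nonincreasing by Theorem \ref{powers}. All the factors are positive, so $f_Y/f_\beta$ is nonincreasing. This is (a), and (a) implies (b).

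For the converse we compare tails, as in \cite{ped}. Assume (b). For every $a>0$ and every $i$,
\[
1-F_\beta(a)\geq\PP(Y>a)\geq1-F_{\beta_i}(a/\alpha_i),\qquad F_\beta(-a)\leq\prod_jF_{\beta_j}(-a/\alpha_j).
\]
Take logarithms and let $a\to\infty$. By \eqref{tails}, the first inequality gives $\beta\leq\beta_i\alpha_i^{-3/2}$ and the second gives $\beta\geq\sum_j\beta_j\alpha_j^{-3}$. This is (c).
\end{proof}

\end{document}
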